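# On Supply Augmentation in the Transportation Problem with Market Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transportation problem with market choice (TPMC), each market is either rejected or served in full, possibly by several capacitated suppliers. We ask how much extra supply compensates for the hardness of this choice. We show that if every supply is tripled, then a solution costing no more than the original linear relaxation with variable upper bounds can be found in polynomial time. No relation between demands and supplies, and no metric assumption, is needed. More generally, for $0<\tau\le1$, multiplying the supplies by $1+2\tau$ yields a fraction $\tau$ of the original optimal profit, while obtaining this fraction with a factor below $1+\tau/2$ is NP-hard. When shipping is free, we prove that the least factor closing the integrality gap of this relaxation is exactly two. The lower bound survives the addition of every cut that uses a single aggregated supply constraint. With general shipping costs, the least factor lies between two and three.

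## 1 Introduction

The *transportation problem with market choice* (TPMC) was introduced by Damcı-Kurt, Dey and Küçükyavuz [6]. Capacitated suppliers decide which markets to serve, a served market must receive its whole demand, and a rejected market forfeits its revenue. The problem is strongly NP-hard already for unit supplies and demands equal to three [6]. Those authors also note that the known rounding for market choice problems [8] scales shipments up, which conflicts with hard capacities. We ask by how much the capacities have to give way. Is there a constant $\lambda$ such that multiplying every supply by $\lambda$ allows rounding with no loss at all?

Formally, an instance is a bipartite graph $(V_1\cup V_2,E)$. Supplier $i\in V_1$ has a positive integer supply $s_i$. Market $j\in V_2$ has a positive integer demand $d_j$ and a rational revenue $r_j\ge0$. Edge $(i,j)$ has a rational unit shipping cost $w_{ij}\ge0$. For a vector $v$ we write $v(S)=\sum_{k\in S}v_k$, and we put $t^+=\max\{t,0\}$ and $t^-=(-t)^+$.

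Let $x_{ij}$ be the shipment from $i$ to $j$, taken to be zero if $(i,j)\notin E$. Let $y_j$ indicate that market $j$ is served, so that the variable $z_j$ of [6] is $1-y_j$. With supplies multiplied by $\lambda\ge1$, the problem is

$$
\begin{aligned}
\min\quad &\sum_{(i,j)\in E}w_{ij}x_{ij}+\sum_{j\in V_2}r_j(1-y_j) && &&\text{(1a)}\\
\text{s.t.}\quad &\sum_{i}x_{ij}=d_jy_j && \forall j\in V_2 &&\text{(1b)}\\
&\sum_{j}x_{ij}\le\lambda s_i && \forall i\in V_1 &&\text{(1c)}\\
&y\in\{0,1\}^{V_2},\quad x\ge0. && &&\text{(1d)}
\end{aligned}
$$

We denote the feasible set by $X(\lambda)$, so TPMC is the case $\lambda=1$. Minimizing (1a) is equivalent to maximizing the *profit* $g(x,y)=r\cdot y-w\cdot x$. Let $g^*$ be the optimal profit over $X(1)$. Let $P$ be the linear relaxation of $X(1)$ together with the variable upper bounds of [6],

$$x_{ij}\le\min\{s_i,d_j\}\,y_j\qquad\forall (i,j)\in E. \tag{2}$$

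A factor $\lambda$ *closes the gap* of an instance if some point of $X(\lambda)$ is at least as profitable as every point of $P$.

TPMC and capacitated facility location (CFL) reduce to each other with approximation ratios preserved. This gives ratio 5 for metric TPMC and a logarithmic ratio in general [1]. The two problems behave differently under augmentation, however. No amount of extra capacity makes non-metric CFL easy, because its uncapacitated case contains set cover.

The closest earlier result is the rounding theorem of Shmoys and Tardos [14]. Applied to TPMC, it loses nothing in cost and overloads each supplier by at most the largest adjacent demand. This is a factor of two when every market fits into each of its suppliers. It gives no bounded factor when markets are larger than suppliers, as in the hard instances above. The overload in the lotteries of Nguyen, Peivandi and Vohra [12] similarly grows with the bundle size, and that of independent rounding [13] grows with the number of suppliers.

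For $w=0$, Amzallag et al. [3] analyze a greedy algorithm without augmentation when demands are small relative to supplies. If $w=0$ and all demands and all revenues are equal, then augmentation is the maximin support problem in committee elections, for which Cevallos and Stewart [5] prove ratio two. To our knowledge, no constant factor was known for general TPMC.

The paper proceeds as follows. Section 2 determines, up to a factor of four, the extra supply needed to obtain a given fraction of $g^*$ in polynomial time. Section 3.1 proves that $P\subseteq\operatorname{conv}X(3)$, so the factor three always closes the gap. Section 3.2 proves that the factor two preserves the lost revenue and at most doubles the shipping cost. Section 3.3 shows that no factor below two suffices, even for $w=0$ and with the inequalities of [6] added. The least factor is therefore exactly two when $w=0$. We do not determine it for general $w$, where it lies in $[2,3]$.

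## 2 Complexity

We begin with a limit on what extra supply can achieve.

**Proposition 1.** *Fix $0<\tau\le1$ and $1\le\lambda<\tau/(1-e^{-\tau})$. It is NP-hard to find a point of $X(\lambda)$ with profit at least $\tau g^*$, even when $s_i=1$, $r_j=1$, $w=0$ and all demands are equal.*

This is a direct consequence of Feige's theorem on maximum coverage [7]. Note that $\tau/(1-e^{-\tau})\ge1+\tau/2$, and that the threshold for $\tau=1$ is $e/(e-1)$. The next result shows that extra supply proportional to $\tau$ is also sufficient.

**Proposition 2.** *Let $0<\tau\le1$ be rational. The following can be found in polynomial time.*

1. *For every instance, a point of $X(1+2\tau)$ with profit at least $\tau\max_P g\ge\tau g^*$.*
2. *For every instance with $w=0$, a point of $X(1+\tau)$ with profit at least $\tau g^*$.*

In particular, tripled supplies give a solution that costs no more than the original optimum. Part 1 rests on Theorem 1 below, and Part 2 uses the greedy algorithm of [3]. The proofs of both propositions are in the Appendix.

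## 3 Rounding with Extra Supply

A *lottery* is a probability distribution with finite support. Throughout this section we round a point $(\bar x,\bar y)\in P$, and we discard the markets with $\bar y_j=0$. The *nominal shipments* of market $j$ are $\hat x_{ij}=\bar x_{ij}/\bar y_j$. They satisfy

$$\sum_i\hat x_{ij}=d_j,\qquad \hat x_{ij}\le s_i,\qquad \sum_j\bar y_j\hat x_{ij}\le s_i. \tag{3}$$

### 3.1 A Rounding Scheme that Preserves All Costs

**Theorem 1.** *Let $0<\tau\le1$. For every $(\bar x,\bar y)\in P$ there is a lottery on $X(1+2\tau)$ with mean $\tau(\bar x,\bar y)$. If $\tau$ and $(\bar x,\bar y)$ are rational, such a lottery can be computed in polynomial time.*

The lottery does not depend on $w$ or $r$. We build it one market at a time against the current distribution of loads, in the spirit of Alaei [2], and we certify each step by separation, as in Carr and Vempala [4]. The difficulty is that the outcomes with enough room for a new market may be exactly those in which its cheap suppliers are full. The following lemma overcomes this using only the mean loads.

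**Lemma 1.** *Let $0<\tau\le1$ and $\lambda=1+2\tau$. Let $a$ be a positive vector with $\sum_i a_i=1$. Let $\eta$ be a random vector on a finite probability space with $0\le\eta_i\le\lambda$ and $\mathbb E\eta_i\le\tau$ for all $i$. For every $y\in[0,1/3]$ there are a random variable $q$ and a random vector $f$ such that*

$$0\le q\le1,\qquad \sum_i f_i=q,\qquad 0\le f_i\le a_i(\lambda-\eta_i)\,q \tag{4}$$

*in every outcome, and $\mathbb Ef=ya$.*

*Proof.* Solutions of (4) can be scaled down, so we may take $y=1/3$. The vectors $\mathbb Ef$ arising from solutions with $\mathbb Eq=1/3$ form a polytope in the hyperplane with coordinate sum $1/3$. On this hyperplane, a separating vector $p$ can be shifted by a constant so that $p\cdot a=0$. It therefore suffices to find, for every $p$ with $p\cdot a=0$, a solution of (4) with

$$\mathbb Eq\ge1/3\qquad\text{and}\qquad\mathbb E[p\cdot f]\le0. \tag{5}$$

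Define
$$u=1-\frac1{2\tau}\sum_i a_i\eta_i .$$
Then $u\le1$, $\mathbb Eu\ge1/2$ and $\sum_i a_i(\lambda-\eta_i)=1+2\tau u$. In an outcome with $u\ge0$, let $v$ attain
$$C=\min\Big\{p\cdot v:\ \sum_i v_i=1,\ 0\le v_i\le a_i(\lambda-\eta_i)\Big\}.$$
We will choose $q$ and set $f=qv$. When $u<0$ we take $q=0$ and $f=0$, and read $qC$ as zero. We use repeatedly that $\mathbf 1[t\ge0]\ge t$ for $t\le1$.

If $p=0$, then $q=\mathbf 1[u\ge0]$ satisfies (5). Otherwise scale $p$ so that $\sum_i a_ip_i^-=1$, and put
$$b=\frac1\lambda\sum_i a_ip_i^-\eta_i,\qquad \mu=\sum_{i:\,p_i<0}a_i,\qquad \kappa=\min\{\lambda,1/\mu\}.$$
Then $0\le b\le1$, $\mathbb Eb\le\tau/\lambda\le1/3$, $0<\mu<1$ and $\kappa\ge1$. We claim that, whenever $u\ge0$,

$$C\le\max\Big\{-\kappa(1-b),\ \ \lambda b-\frac{2\tau u}{1-\mu}\Big\}. \tag{6}$$

By linear programming duality, $C=\max_\theta\varphi(\theta)$, where
$$\varphi(\theta)=\theta-\sum_i a_i(\lambda-\eta_i)(\theta-p_i)^+ .$$

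For $\theta\le0$, the sum in $\varphi$ is nonnegative and $\kappa\le\lambda$, so the sum is at least
$$\frac\kappa\lambda\sum_{i:\,p_i<0}a_i(\lambda-\eta_i)(\theta-p_i)\ \ge\ \kappa(1-b+\mu\theta).$$
Since $\kappa\mu\le1$, this gives $\varphi(\theta)\le-\kappa(1-b)$.

For $\theta\ge0$, we have
$$\sum_i a_i(\theta-p_i)^+\ge\max\{1+\mu\theta,\theta\},\qquad \sum_i a_i\eta_i(\theta-p_i)^+\le\lambda b+2\tau(1-u)\theta .$$
Hence
$$\varphi(\theta)\le\lambda b+(\lambda-2\tau u)\theta-\lambda\max\{1+\mu\theta,\theta\}.$$
The right-hand side is linear on $[0,1/(1-\mu)]$ and nonincreasing afterwards. Its values at the two endpoints are $-\lambda(1-b)$ and $\lambda b-2\tau u/(1-\mu)$. This proves (6).

We now distinguish two cases.

1. Suppose that $\mu\le1/\lambda$. Then $\kappa=\lambda$, and (6) gives $C\le\lambda b-2\tau u$ when $u\ge0$. The right-hand side is positive when $u<0$. Thus $q=\mathbf 1[u\ge0]$ satisfies $\mathbb Eq\ge1/2$ and
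$$\mathbb E[qC]\le\mathbb E[\lambda b-2\tau u]\le\tau-\tau=0 .$$

2. Suppose that $\mu>1/\lambda$. Then $2\tau/(1-\mu)>\lambda$, and (6) gives $C\le\max\{b-1,\lambda(b-u)\}$ when $u\ge0$. Take
$$q=\tfrac12\big(\mathbf 1[u\ge0]+\mathbf 1[u\ge b]\big).$$
Then $\mathbb Eq\ge\frac12\mathbb E[2u-b]\ge1/3$. Moreover, $qC\le\frac32b-u$ in every outcome:

   (a) If $u\ge b$, then $q=1$ and $C\le b-u$.

   (b) If $0\le u<b$, then $qC\le\frac\lambda2(b-u)\le\frac32b-u$, because $\lambda\le3$.

   (c) If $u<0$, then $qC=0$.

   Therefore $\mathbb E[qC]\le\frac32\cdot\frac13-\frac12=0$.

In both cases (5) holds. ∎

*Proof of Theorem 1.* Let $\lambda=1+2\tau$. We maintain a lottery on $X(\lambda)$ whose mean equals $\tau(\bar x,\bar y)$ on the markets processed so far and is zero on the others.

We first process all markets with $\bar y_j>1/\lambda$. Draw one uniform number $U\in[0,1]$, and give such a market its nominal shipments if $U\le\tau\bar y_j$. The means are correct. The load of supplier $i$ is at most $\lambda\sum_j\bar x_{ij}\le\lambda s_i$.

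Now take any remaining market $j$. It satisfies $\tau\bar y_j\le\tau/\lambda\le1/3$. Let $\ell_i$ be the current random load of supplier $i$, so that $0\le\ell_i\le\lambda s_i$ and $\mathbb E\ell_i\le\tau s_i$. Apply Lemma 1 to the suppliers with $\hat x_{ij}>0$, using
$$a_i=\hat x_{ij}/d_j,\qquad \eta_i=\ell_i/s_i,\qquad y=\tau\bar y_j .$$
In each outcome, serve $j$ with conditional probability $q$, by shipping $d_jf_i/q$ from supplier $i$. These shipments sum to $d_j$. They fit because, by (3),
$$d_jf_i/q\le\hat x_{ij}(\lambda-\ell_i/s_i)\le\lambda s_i-\ell_i .$$
Market $j$ is served with probability $\tau\bar y_j$, and its mean shipments are $d_jya_i=\tau\bar x_{ij}$. This completes the induction.

For the running time, note that the first lottery has at most $|V_2|+1$ outcomes. Finding $(q,f)$ is a linear program of size polynomial in the current lottery. After each step we compress the lottery as follows.

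In each outcome, write $x$ as a convex combination of vertices of the transportation polytope determined by that outcome's $y$. This takes polynomial time [9]. By total unimodularity, the coordinates of these vertices are multiples of $1/D$, where $D$ is the denominator of $\tau$. Then choose a basic solution of the linear system expressing the mean as a convex combination of the resulting points. The new lottery has at most $|E|+|V_2|+1$ outcomes, and its encoding length has a polynomial bound that does not depend on the step. ∎

### 3.2 A Rounding Scheme that Preserves the Lost Revenue

Next we reduce the factor from three to two, at the price of a weaker guarantee on shipments.

**Theorem 2.** *For every $(\bar x,\bar y)\in P$ there is a lottery on $X(2)$ with $\mathbb Ey=\bar y$ and $\mathbb Ex\le2\bar x$. Consequently, some point of $X(2)$ costs at most $2w\cdot\bar x+\sum_j r_j(1-\bar y_j)$. In particular, the factor two closes the gap whenever $w=0$.*

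The proof is an existence argument, and we do not claim a polynomial running time for it. Each supplier offers each served market a share that is an affine function of the set of served markets, with symmetric interactions. The served sets are then chosen by an exchange argument of the kind used by Lovász [11] for partitioning graphs.

**Lemma 2.** *Let $A$ be a symmetric nonnegative matrix indexed by $V_2$ with zero diagonal, and let $y\in[0,1]^{V_2}$ be rational. There is a random set $S\subseteq V_2$ with $\Pr[j\in S]=y_j$ for all $j$ such that, in every outcome,*

$$(1-y_j)\sum_{k\in S}A_{jk}\le\sum_k A_{jk}y_k\qquad\forall j\in S. \tag{7}$$

*Proof.* Choose a positive integer $N$ such that $Ny$ is integral. Consider the families $S_1,\dots,S_N$ in which each $j$ lies in exactly $Ny_j$ sets, and take one that minimizes $\sum_t\sum_{j,k\in S_t}A_{jk}$. Put $L_j(t)=\sum_{k\in S_t}A_{jk}$.

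If $j\in S_t$ and $j\notin S_{t'}$, then $L_j(t)\le L_j(t')$, since otherwise moving $j$ from $S_t$ to $S_{t'}$ would decrease the objective. Summing over the $N(1-y_j)$ such indices $t'$ gives
$$N(1-y_j)L_j(t)\le\sum_{t'=1}^N L_j(t')=N\sum_k A_{jk}y_k .$$
Let $S$ be a uniformly random member of the family. ∎

We now define the shares for one supplier, with its supply normalized to one. Fix $y\in(0,1]^{V_2}$, and let $\rho$ be a vertex of
$$Q=\{\rho\in[0,1]^{V_2}:\ y\cdot\rho\le1\}.$$
Put
$$F=\{j:\rho_j=1\},\qquad \beta=y(F),\qquad \gamma=\frac1{2-\beta}\in[\tfrac12,1].$$
The vertex $\rho$ has at most one fractional coordinate. If it has one, we call it $h$. In that case $\beta+y_h\rho_h=1$, so $\gamma=1/(1+y_h\rho_h)$.

Let $H=F\cup\{h\}$ if $h$ exists and $y_h(2-\rho_h)<1$, and let $H=F$ otherwise. For $S\subseteq V_2$ and $j\in S$, define

$$\sigma_j(S)=\begin{cases}\rho_j+\gamma\rho_j\displaystyle\sum_{k\in H\setminus\{j\}}\rho_k\big(y_k-(1-y_j)\mathbf 1[k\in S]\big)&\text{if } j\in H,\\[2mm] \rho_j&\text{if } j\notin H.\end{cases} \tag{8}$$

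**Lemma 3.** *For every $S\subseteq V_2$ we have $\sigma_j(S)\le2\rho_j$ for all $j\in S$, and $\sum_{j\in S}\sigma_j(S)^+\le2$.*

*Proof.* The first claim follows from $\gamma\le1$ and $y\cdot\rho\le1$. For the second, write $\sigma_j=\sigma_j(S)$ and $K=|S\cap F|$, and note that $1+\gamma\beta=2\gamma$.

1. Suppose that $H=F$. For $j\in S\cap F$, formula (8) becomes
$$\sigma_j=\gamma\big(1+(1-y_j)(2-K)\big).$$
If $K\le2$, these shares are nonnegative and sum to at most $2\gamma$. If $K\ge3$, then $\sigma_j\le\gamma y_j$, so their positive parts sum to at most $\gamma\beta\le2\gamma$. This suffices if $h$ does not exist. If it exists, then $y_h(2-\rho_h)\ge1$, and therefore
$$(2-\rho_h)/\gamma=2+\rho_h\big(y_h(2-\rho_h)-1\big)\ge2 .$$
Hence $2\gamma+\rho_h\le2$, as required.

2. Suppose that $h\in H$ and $h\notin S$. For $j\in S\cap F$,
$$\sigma_j=1+\gamma(1-y_j)(2-K).$$
The claim is immediate for $K\le2$. For $K=3$ the shares are nonnegative and sum to at most $3-\gamma(3-\beta)=2-\gamma$. For $K\ge4$, the inequality $2\gamma\ge1$ gives $\sigma_j\le y_j$, so the positive parts sum to at most one.

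3. Suppose that $h\in H\cap S$. For $j\in S\cap F$,
$$\sigma_j=1+\gamma(1-y_j)(2-K-\rho_h),\qquad\text{and}\qquad \sigma_h=\gamma\rho_h\big(2-(1-y_h)K\big).$$
The condition $y_h(2-\rho_h)<1$ is equivalent to $2\gamma y_h<1$. Thus $\sigma_h\le\rho_h$ whenever $K\ge2$.

   (a) If $K=0$, the total is $2\gamma\rho_h\le2$.

   (b) If $K=1$, both shares are nonnegative, and the total is at most $1+\gamma(1-\rho_h)+\gamma\rho_h(1+y_h)=2$.

   (c) If $K=2$, the two shares in $F$ are nonnegative and sum to at most $2-\gamma\rho_h(2-\beta)=2-\rho_h$.

   (d) If $K\ge3$, then $\gamma(1+\rho_h)\ge1$ gives $\sigma_j\le y_j$ for $j\in S\cap F$. The positive parts sum to at most $\beta+\rho_h\le2$. ∎

*Proof of Theorem 2.* The points for which the required lottery exists form a convex set. We may therefore assume that $(\bar x,\bar y)$ is a vertex of $P$, and hence rational. Define $Q$ using the vector $\bar y$.

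By (3), the vector $(\hat x_{ij}/s_i)_j$ lies in $Q$ for every supplier $i$. Write it as a convex combination of vertices of $Q$, and split $i$ into one supplier per vertex, dividing $s_i$ according to the coefficients. The new supplies need not be integers. Each new supplier uses only edges of $i$, and merging them again preserves all the assertions of the theorem.

Thus we may assume that $\hat x_{ij}=s_i\rho_{ij}$, where each $\rho_i$ is a vertex of $Q$. Let $H_i$, $\gamma_i$ and $\sigma_{ij}$ be the corresponding objects from (8). Put $A_{jj}=0$ and
$$A_{jk}=\sum_{i:\ j,k\in H_i}s_i\gamma_i\rho_{ij}\rho_{ik}\qquad(j\ne k).$$
This matrix is symmetric and nonnegative. Draw $S$ from Lemma 2 with marginals $\bar y$. For every $j\in S$, (8) and (7) give
$$\sum_i s_i\sigma_{ij}(S)=d_j+\sum_k A_{jk}\bar y_k-(1-\bar y_j)\sum_{k\in S}A_{jk}\ \ge\ d_j .$$
So we can serve every $j\in S$ with shipments $0\le x_{ij}\le s_i\sigma_{ij}(S)^+$. By Lemma 3, supplier $i$ ships at most $2s_i$ in total, and $x_{ij}\le2\hat x_{ij}$. Since $j$ is served with probability $\bar y_j$, we obtain $\mathbb Ex\le2\bar x$. The cost bound follows by taking the cheapest outcome. ∎

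### 3.3 Strength of the Proposed Bounds

For $I\subseteq V_1$, let $X_I$ be defined by (1b), (1d) and the single aggregated constraint
$$\sum_{i\in I}\sum_j x_{ij}\le s(I).$$
Let $P^*=\bigcap_{I\subseteq V_1}\operatorname{conv}X_I$. Taking singletons shows that $P^*\subseteq P$.

Each of the inequalities (3), (4) and (5) of [6] uses only one aggregated supply constraint, so it is valid for some $X_I$. The coefficient updates in Propositions 4 and 5 of [6] use only a base inequality, nonnegativity, integrality and the demand constraints, so they preserve validity for $X_I$. Hence $P^*$ satisfies these inequalities, and everything obtained from them or from aggregated supply constraints by any number of updates. Even this does not lower the factor two.

**Proposition 3.** *For every $\lambda<2$ there is an instance on a tree, with $w=0$, unit revenues and equal demands, such that $\max_{P^*}g>\max_{X(\lambda)}g$.*

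*Proof.* Choose an integer $d\ge2$ with $\lambda<2d/(d+2)$. There are $2d$ markets, each with demand $d$. Supplier $0$ has supply $d$ and is adjacent to all of them. In addition, each market $j$ has a private supplier $j$ with supply one.

Any two markets have access to only $\lambda(d+2)<2d$ units, so $\max_{X(\lambda)}g\le1$. On the other hand, the point
$$\bar y_j=\frac{d+1}{2d^2},\qquad \bar x_{0j}=\frac12,\qquad \bar x_{jj}=\frac1{2d}$$
has profit $1+1/d$. We show that it lies in $\operatorname{conv}X_I$ for every $I$. Let $K=I\setminus\{0\}$, regarded also as a set of markets, and let $k=|K|$.

1. Suppose that $0\notin I$ or $k\ge d$. Serve a uniformly random pair of markets with probability $1/d$, and a uniformly random single market otherwise. Use the nominal shipments. The mean is $(\bar x,\bar y)$. If $0\notin I$, the load on $I$ is at most $k=s(I)$, because $\hat x_{jj}=d/(d+1)$. Otherwise it is at most $2d\le d+k=s(I)$.

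2. Suppose that $0\in I$ and $k<d$. Put $\varepsilon=1/(d(2d-k))$, and note that $2\varepsilon\le2/(d(d+1))\le\bar y_j$. Use the following outcomes.

   (a) With probability $1/d$, serve a uniformly random ordered pair of distinct markets outside $K$. The first receives $d$ units from supplier $0$. The second receives $k/2$ units from supplier $0$ and the rest from its private supplier.

   (b) For each $j\notin K$, with probability $\bar y_j-2\varepsilon$, serve only $j$, entirely from supplier $0$.

   (c) For each $j\in K$, with probability $\bar y_j$, serve only $j$, using its nominal shipments.

   The probabilities sum to one, and the load on $I$ never exceeds $d+k/2\le s(I)$. Each market $j$ is served with probability $\bar y_j$. For $j\notin K$, the mean of $x_{jj}$ is $\varepsilon(d-k/2)=1/(2d)$. The remaining means follow from (c) and (1b). ∎

Theorem 2 and Proposition 3 show that, for instances with $w=0$, the least factor that always closes the gap is exactly two, whether the relaxation is $P$ or $P^*$. In contrast, the variable upper bounds cannot be dropped.

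**Example 1.** Fix any $\lambda\ge1$. Take the instance above with $d\ge2\lambda$, but with an arbitrary number $n$ of markets. Without (2), the relaxation contains the point $y_j=1/d$, $x_{jj}=1$, $x_{0j}=0$, whose profit is $n/d$. A point of $X(\lambda)$ that serves $k$ markets satisfies $kd\le\lambda(d+k)$, so $k\le2\lambda$. Hence no constant factor closes the gap of the plain relaxation.

It remains open whether $P\subseteq\operatorname{conv}X(2)$. Our last example shows that a proof would have to use more than the mean loads in Lemma 1.

**Example 2.** Let $2\le\lambda<3$ and $0<\varepsilon<(3-\lambda)/2$. Take $a=(\varepsilon,1-\varepsilon)$, and let $\eta$ equal $(2,0)$ or $(0,2)$ with equal probability, so that $\mathbb E\eta_i=1$. In the second outcome $\sum_i a_i(\lambda-\eta_i)=\lambda-2+2\varepsilon<1$, so (4) forces $q=0$. In the first outcome $f_1\le(\lambda-2)\varepsilon q$. Therefore $\mathbb Ef=ya$ is impossible for every $y>0$, and the constant three in Lemma 1 for $\tau=1$ is best possible.

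## A Proofs of Section 2

*Proof of Proposition 1.* We use Feige's theorem [7] in the form recorded in [10, Section 2]. For every $\varepsilon>0$, given an integer $k$ and a family of subsets of a set $U$, all of the same size $d$, it is NP-hard to distinguish the following cases:

1. Some $k$ disjoint members of the family cover $U$.
2. For every $\ell\le k$, any $\ell$ members cover at most $\big(1-(1-1/k)^\ell+\varepsilon\big)|U|$ elements.

We may assume that $|U|=kd$, since otherwise case 1 is impossible. We may also assume that $k$ exceeds any fixed constant, since otherwise enumeration decides the problem.

Create a unit supplier for each element and a market with demand $d$ and revenue one for each set. Join them according to membership, and let $w=0$.

In case 1 we have $g^*\ge k$, so a point with profit at least $\tau g^*$ serves at least $\ell=\lceil\tau k\rceil$ markets. In case 2, serving $\ell$ markets in $X(\lambda)$ requires
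$$\tau kd\le\ell d\le\lambda\big(1-(1-1/k)^\ell+\varepsilon\big)kd .$$
Since $\lambda(1-e^{-\tau})<\tau$, this fails when $\varepsilon$ is small and $k$ is large. Thus finding such a point distinguishes the two cases. ∎

*Proof of Proposition 2.*

1. Maximize $g$ over $P$, apply Theorem 1 to an optimal vertex, and return the most profitable outcome of the lottery. Its profit is at least the mean profit, which is $\tau\max_Pg$.

2. Let $\lambda=1+\tau$. Scan the markets in nonincreasing order of $r_j/d_j$. Accept a market if it can be served together with those already accepted, using supplies $\lambda s$. Each test is a maximum flow computation.

   Fix a prefix of this order. Let $A$ be the accepted markets in the prefix, and let $O$ be the markets in the prefix that are served by an optimal point $(x^*,y^*)\in X(1)$. We claim that $d(A)\ge\tau d(O)$. Put
$$t_i=\sum_{j\in O\cap A}x^*_{ij},\qquad s_i'=\sum_{j\in O\setminus A}x^*_{ij}\le s_i-t_i .$$

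   Start from $x^*$ restricted to $O\cap A$, and use augmenting paths to serve all of $A$ with supplies $\lambda s$. No supplier's load decreases along an augmenting path. The final loads are therefore $t_i+\ell_i$, with $\ell_i\ge0$ and $\sum_i\ell_i=d(A\setminus O)$. The unused supply $e_i=\lambda s_i-t_i-\ell_i$ is nonnegative and at least $\lambda s_i'-\ell_i$.

   Each $j\in O\setminus A$ was rejected, so its suppliers have less than $d_j$ unused supply in total. Since $x^*_{ij}\le s_i'$,
$$d_j>\sum_{i:\,s_i'>0}\frac{x^*_{ij}}{s_i'}\,e_i\ \ge\ \lambda d_j-\sum_{i:\,s_i'>0}\frac{x^*_{ij}}{s_i'}\,\ell_i .$$
   Summing over $j\in O\setminus A$ gives $\tau d(O\setminus A)\le\sum_i\ell_i=d(A\setminus O)$. The claim follows because $\tau\le1$.

   The claim holds for every prefix, and the ratios $r_j/d_j$ are nonnegative and nonincreasing. Summation by parts then shows that the accepted revenue is at least $\tau g^*$. ∎
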